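\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\H{{\bf H}}
\def\bfk{{\bf k}}
\def\bfn{{\bf n}}
\def\bfe{{\bf e}}
\def\bfu{{\bf u}}
\def\bfy{{\bf y}}
\def\one{{\bf 1}}
\def\G{{\cal G}}
\def\S{{\cal S}}
\def\ve{\varepsilon}
\def\bel#1{\begin{equation}\label{#1}}
\def\eeq{\end{equation}}
\def\fine{\hfill$\square$\medskip}

\title{Folding of an artificial root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flexible root of Ancona, Bressan and Chiri as it pushes against a flat wall. Once the root is longer than the distance from its base to the wall, it cannot be in a ``breakdown configuration''. For any continuous soil hardness and any bounded control, we prove that it can become singular at a time $T$ only by collapsing onto a line, while the integral of its squared curvature grows at least like $(T-t)^{-1}$. This exponent is optimal. For zero soil hardness we construct smooth solutions with rate $(T-t)^{-q}$, for every $q>1$, and solutions which blow up faster than any given rate. The final shape can be prescribed in a dense class of collapsed curves. These solutions are steered only at the tip, by an arbitrarily small smooth feedback chosen together with the initial curve.
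\end{abstract}

\section{Introduction}

A robotic root grows by adding material at its tip. When the tip meets a rock, the body must bend to make room for the new material. In the model of Ancona, Bressan and Chiri \cite{ABC}, the bending rate minimizes an instantaneous cost under unilateral constraints. The model derives from one for plant stems, where existence and uniqueness were studied in \cite{BPS} and \cite{BP}, respectively.

The main theorem of \cite{ABC} has two parts. It provides a local solution, for any Lipschitz feedback control. It then asserts that the solution can be prolonged until it reaches a {\it breakdown configuration}, where the tip meets the obstacle perpendicularly and every free portion of the root is straight.

In the present paper we show that this second assertion fails, and we describe what replaces it when the obstacle is a half space. Assume that the root is longer than the distance from its base to the wall, so that breakdown is impossible. Call $K(t)$ the integral of the squared curvature at time $t$.

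\begin{itemize}
\item For any continuous soil hardness and any bounded control, a singularity at time $T$ forces the root to collapse onto the perpendicular to the wall through its base. Moreover, $1+K(t)\ge c_0/(T-t)$ (Theorem~\ref{t:nec}).
\item For zero soil hardness, such singularities do occur, with $C^\infty$ initial data and suitable, arbitrarily small $C^\infty$ feedback controls. The limit can be any finite zigzag along this line which first moves away from the wall and touches it only at the tip. One can have $K(t)\sim C(T-t)^{-q}$ for any $q>1$, or make $K$ exceed any given rate (Theorem~\ref{t:main}).
\end{itemize}

Thus the exponent $1$ cannot be increased, and no upper bound on the rate is possible. The zigzags are dense among the limits allowed by the first result.

Each fold is created by a hairpin, which rolls along the root and shrinks to a point. On one side of it the root is under tension. On the other side it is compressed, and has infinitely many unstable buckling modes. Since the control acts only at the tip, no distributed force is available to absorb the error of an approximate solution. The main step is an estimate showing that all these modes can be suppressed by the choice of the data (Lemma~\ref{l:lin}).

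Several ingredients have earlier origins. Our planar equation is that of a thin viscous thread under an end load, see \cite{BNT}. The hairpin is a heteroclinic orbit of a third order ODE. For existence results on such orbits we refer to \cite{BCDS}; here we also need explicit bounds. Obtaining a continuum of blow-up rates by correcting a very accurate approximate solution is the strategy of \cite{KST} for wave maps. The use of a sign-changing multiplier for an adjoint equation comes from the theory of local solvability \cite{NT}, and the passage from a lifespan estimate to a lower rate goes back to \cite{Leray}.

The paper is organized as follows. Section~\ref{s:2} recalls the model. In Section~\ref{s:3} we prove the necessary conditions for blow-up and derive the planar equations. Section~\ref{s:4} contains the construction, and Section~\ref{s:5} discusses its scope.

\section{Modeling a root against a flat wall}\label{s:2}

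Fix $D>0$. The obstacle is $\Omega\doteq\{x\in\R^3;~x_1>D\}$, with outer normal $\bfn=-\bfe_1$. At time $t$ the root is a curve
$$\gamma(t,s)=\int_0^s\bfk(t,\sigma)\,d\sigma,\qquad |\bfk|=1,\qquad s\in[0,t].$$
We write
$$P(t)\doteq\gamma(t,t),\qquad K(t)\doteq\int_0^t|\gamma_{ss}(t,s)|^2ds.$$
An angular velocity $\omega\in\L^2([0,t];\R^3)$, with primitive $W(s)=\int_0^s\omega$, produces the velocities
\bel{vel}
\gamma_t(s)=\int_0^s\omega(\sigma)\times(\gamma(s)-\gamma(\sigma))\,d\sigma=\int_0^sW\times\bfk\,d\sigma,\qquad \dot P=\bfk(t,t)+\gamma_t(t,t).
\eeq
Given a continuous soil hardness $h\ge0$ and a constant $\alpha>0$, it is selected as follows.

\begin{itemize}
\item[{\bf (OP)}] {\it Minimize
$$J(\omega)\doteq\int_0^t|\omega|^2ds+\int_0^th(\gamma)\,|\gamma_t\times\bfk|\,ds+\alpha\,h(P)\,\langle\dot P,\bfk(t,t)\rangle_+$$
subject to $\langle\bfn,\gamma_t(t,s)\rangle\ge0$ whenever $\gamma(t,s)\in\partial\Omega$, and to $\langle\bfn,\dot P\rangle\ge0$ if $P\in\partial\Omega$.}
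\end{itemize}

The tip is steered by a control $\bfu$, which may be a function of time or a feedback $\bfu(P(t))$. We extend $\bfk$ by setting $\bfk(t,s)=\bfk(t,t)$ for $s>t$.

\begin{definition}\label{d:sol}
We call $\gamma$ a {\bf solution} on $[t_0,T[$ if $\bfk$ is continuous, $K$ is locally bounded, $\gamma(t,s)\notin\Omega$ for $s\le t$, and for each $s$ the equation
\bel{kt}
\bfk_t(t,s)=\Big(\int_0^{\min\{s,t\}}\omega(t,\sigma)\,d\sigma+\one_{\{s>t\}}\bfu\Big)\times\bfk(t,s)
\eeq
holds in integral form, where $\omega(t,\cdot)$ solves {\bf (OP)} for a.e.~$t$.
\end{definition}

\begin{remark}{\rm
This is equation (4.12) of \cite{ABC}; throughout, we refer to the arXiv version. Definition~3.3 there also asks for Lipschitz continuity in time with values in $\H^2$. This must be understood on the portion already grown, because the straight extension is only H\"older continuous when the tip is curved. Our examples are $C^\infty$ on $\{0\le s\le t,~t_0\le t<T\}$, and are unique in the wider class of Definition~\ref{d:sol}.}
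\end{remark}

A curve $\gamma\in\H^2([0,t])$ lying outside $\Omega$ is in a {\bf breakdown configuration} if
\begin{itemize}
\item[{\bf (B)}] $\gamma(t)\in\partial\Omega$, $\gamma_s(t)=-\bfn$, and $\gamma_{ss}=0$ on the set where $\gamma\notin\partial\Omega$.
\end{itemize}
For our obstacle, the last free arc of such a curve is a segment perpendicular to the wall. Its other end is not on the wall, so it must be the base. Hence {\bf (B)} forces $t=D$. From now on we assume $t_0>D$. In this case \cite[Theorem~4.2]{ABC} would yield a global solution.

\section{Singularities of the flexible root model}\label{s:3}

\subsection{Necessary conditions for blow-up.}

\begin{theorem}\label{t:nec}
Let $\Omega$ be the above half space, $h\ge0$ continuous and $\bfu$ bounded. Let $\gamma$ be a solution on $[t_0,T[\,$, with $D<t_0<T<\infty$. Then exactly one of the following holds.
\begin{itemize}
\item[(a)] $K(t)$ and $\|\omega(t,\cdot)\|_{\L^2}$ are bounded, and the solution extends to $t=T$, with $\gamma(T,\cdot)\in\H^2$.
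\item[(b)] For some $c_0>0$ one has
\bel{low}
1+K(t)\ge\frac{c_0}{T-t}\qquad\hbox{for all } t\in[t_0,T[\,,
\eeq
and, as $t\to T-$,
\bel{col}
\max_{0\le s\le t}|\gamma(t,s)\times\bfe_1|\to0,\qquad P(t)\to D\bfe_1 .
\eeq
\end{itemize}
Moreover, \eqref{col} never holds in case (a).
\end{theorem}

{\bf Proof. 1.} Set $\bfy\doteq\gamma\times\bfn$. By \eqref{vel}, a trial field $\widetilde\omega=W'$ with $W(0)=0$ has normal velocity
\bel{nv}
\langle\bfn,\gamma_t(s)\rangle=\int_0^s\langle W,\bfy_s\rangle\,d\sigma .
\eeq
It is admissible if this is nonnegative at all contact points and is $\ge1$ at $s=t$. For any admissible $\widetilde\omega$ the minimizer satisfies
$$\|\omega\|_{\L^2}^2\le J(\widetilde\omega)\le C(1+\|\widetilde\omega\|_{\L^2}^2).$$
If $P\notin\partial\Omega$, then $\widetilde\omega=0$ is admissible, and so $\|\omega\|_{\L^2}\le C$.

\medskip
{\bf 2.} Let $P\in\partial\Omega$, and let $\bar s\ge D$ be the first contact point. There is $s_*\le\bar s$ with
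$$|\bfy_s(s_*)|\ge\lambda\doteq\sqrt{1-D^2/t_0^2}.$$
Indeed, if $\bar s<t$ the root is tangent to the wall at $\bar s$. If $\bar s=t$, the mean value theorem gives a point where $\langle\bfk,\bfe_1\rangle=D/t$.

Take a subinterval of $[0,\bar s]$ containing $s_*$, of length $l=\min\{D,\lambda^2/4\}/(1+K)$. On it we have $|\bfy_s-\bfy_s(s_*)|\le\sqrt{lK}\le\lambda/2$. Let $\chi\ge0$ be smooth and supported in its interior, with $\int\chi=1$ and $\|\chi'\|_{\L^2}\le Cl^{-3/2}$. For $W=2\lambda^{-1}\chi\,\bfy_s(s_*)/|\bfy_s(s_*)|$, the quantity \eqref{nv} is $\ge1$ for all $s\ge\bar s$. Hence, in all cases,
\bel{om1}
\|\omega\|_{\L^2}\le C(1+K)^{3/2}.
\eeq
If $\bfy\not\equiv0$, a second choice is $W(s)=2(t-s)\bfy(s)/\|\bfy\|_{\L^2}^2$. Then \eqref{nv} equals
$$\|\bfy\|_{\L^2}^{-2}\Big((t-s)|\bfy(s)|^2+\int_0^s|\bfy|^2d\sigma\Big),$$
which is nonnegative everywhere and equals $1$ at the tip. Therefore
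\bel{om2}
\|\omega\|_{\L^2}\le C\big(1+\|\bfy\|_{\L^2}^{-2}\big).
\eeq

{\bf 3.} Extend $\omega$ by zero for $s>t$. Since rotations preserve distances, for $s<s'$ equation \eqref{kt} yields
$$\frac d{dt}|\bfk(t,s')-\bfk(t,s)|\le\int_s^{s'}|\omega(t,\sigma)|\,d\sigma+\|\bfu\|_\infty\one_{[s,s']}(t).$$
We integrate over $[t,t']$, divide by $s'-s$ and let $s'\to s$. For a.e.~$s$ this gives
$$|\bfk_s(t',s)|\le|\bfk_s(t,s)|+\|\bfu\|_\infty\one_{[t,t']}(s)+\int_t^{t'}|\omega(t'',s)|\,dt''.$$
The first two terms on the right have disjoint supports. Hence $\mathcal K\doteq\sqrt{1+K}$ satisfies
\bel{Kg}
\mathcal K(t')\le\mathcal K(t)+\int_t^{t'}\big(C+\|\omega\|_{\L^2}\big)dt''\le\mathcal K(t)+C_1\int_t^{t'}\mathcal K^3dt''.
\eeq
Take $c_0=1/(2C_1)$. If \eqref{low} fails at some time, a comparison with $\dot z=C_1z^3$ shows that $K$ is bounded up to $T$. By \eqref{om1} so is $\|\omega\|_{\L^2}$. Then $\bfk(t,\cdot)$ converges uniformly to a function in $\H^1$, and (a) holds.

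\medskip
{\bf 4.} Assume \eqref{low}, and set $m(t)\doteq\|\bfy(t,\cdot)\|_{\L^2([0,t])}+{\rm dist}(P(t),\Omega)$. As long as $m\ge\delta>0$, Step 1 and \eqref{om2} bound $\|\omega\|_{\L^2}$ in terms of $\delta$, and hence give a modulus of continuity for $m$. If $m(t_n)\ge2\delta$ along a sequence $t_n\to T$, then $m\ge\delta$ on $[t_n,T[$ for $n$ large. By \eqref{Kg}, $K$ would be bounded, a contradiction. Thus $m(t)\to0$. Since $|\bfy_s|\le1$, this proves \eqref{col}.

Finally, a $C^1$ curve with unit speed going from $0$ to $D\bfe_1$ along the axis has length $D<T$. So \eqref{col} is incompatible with (a). \fine

\subsection{Planar solutions.}

Let $h\equiv0$. Suppose that only the tip touches the wall, with $\langle\bfk(t,t),\bfe_1\rangle>0$. The constraint on $\dot P$ then implies the other one. Provided that ${\bf m}\not\equiv0$, the solution of {\bf (OP)} is
\bel{ome}
\omega=\langle\bfk(t,t),\bfe_1\rangle\,\frac{\bf m}{\|{\bf m}\|_{\L^2}^2},\qquad{\bf m}(s)\doteq(P-\gamma(s))\times\bfn .
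\eeq
We seek $\bfk=(\cos\theta,\sin\theta,0)$, using a new time $\tau$ related to $t$ by $t=L(\tau)$. Consider the system
\bel{sys}
\theta_{\tau s}(\tau,s)=\int_s^{L(\tau)}\sin\theta\,d\sigma,\qquad\theta(\tau,0)=\pi,\qquad\int_0^{L(\tau)}\cos\theta\,ds=D.
\eeq

\begin{lemma}\label{l:pl}
Let $(\theta,L)$ be a smooth solution of \eqref{sys}. Assume that $\cos\theta(\tau,L)>0$, and that $\int_0^s\cos\theta\,d\sigma<D$ for $s<L$. Then $\dot L>0$, and the corresponding curves form a solution with $h\equiv0$ and control $\bfu=\theta_s(\tau,L(\tau))\,\bfe_3$.
\end{lemma}

{\bf Proof.} We have ${\bf m}=M\bfe_3$, with $M\doteq\int_s^L\sin\theta\,d\sigma$. Here $M\not\equiv0$, because $\cos\theta$ changes sign. Differentiating the last equation in \eqref{sys}, we find
\bel{Ld}
\dot L\,\cos\theta(\tau,L)=\int_0^L\theta_\tau\sin\theta\,ds=\int_0^LM^2ds .
\eeq
So \eqref{ome} reads $\omega=M\bfe_3/\dot L=\theta_{ts}\bfe_3$, which is \eqref{kt} for $s\le t$. For $s>t$, use the fact that the angle at the tip has derivative $\theta_t+\theta_s$. \fine

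In particular, \eqref{sys} implies $\theta_{\tau ss}+\sin\theta=0$. Our goal is a solution defined for all large $\tau$, with $L$ bounded.

\section{Construction of singular solutions}\label{s:4}

\subsection{Technical lemmas.}

The hairpin will be a traveling wave, with profile
\bel{tw}
\Theta'''+\sin\Theta=0,\qquad\Theta(-\infty)=0,\qquad\Theta(+\infty)=\pi.
\eeq

\begin{lemma}\label{l:y}
There exist $\xi_1\in\,]1,2[$ and a solution of
\bel{y}
y'''=\sin y,\qquad y(0)=\pi/2,\qquad y''(0)=0
\eeq
such that $y(\xi_1)=0$ and $1/2\le-y'\le7/4$ on $[0,\xi_1]$. Moreover, at every point $\xi_1+x$ with $x\ge0$,
\bel{tail}
|y|\le0.55,\qquad y^2+yy'+(y')^2\le e^{-x}.
\eeq
\end{lemma}

{\bf Proof. 1.} We first construct the tail. The function $S(x)=\frac2{\sqrt3}e^{-x/2}\sin\frac{\sqrt3x}2$ satisfies
$$S''+S'+S=0,\qquad S^2+SS'+(S')^2=e^{-x},\qquad\max_{x\ge0}|S|=e^{-\pi/(3\sqrt3)}<0.55 .$$
For $\beta\in[0,8/9]$, consider the equation
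\bel{z}
z(x)=-\beta S(x)+\int_0^xS(x-\eta)\,\mathcal N(\eta)\,d\eta,\qquad\mathcal N(x)\doteq\int_x^\infty e^{x-\eta}(z-\sin z)(\eta)\,d\eta .
\eeq
On the ball $\sup e^{x/2}|z|\le2/\sqrt3$ one has $|\mathcal N|\le\frac8{45\sqrt3}e^{-3x/2}\le\frac19e^{-3x/2}$. Hence
\bel{mass}
\beta+\int_0^\infty e^{\eta/2}|\mathcal N|\,d\eta\le1 .
\eeq
The right hand side of \eqref{z} thus maps the ball into itself. Since $1-\cos z\le\frac23e^{-x}$, its Lipschitz constant is at most $\frac2{\sqrt3}\cdot\frac23\cdot\frac25<1$. We obtain a fixed point $z_\beta$, depending continuously on $\beta$.

By \eqref{mass} and the triangle inequality, applied also to the norm $(z^2+zz'+(z')^2)^{1/2}$, the function $z_\beta$ satisfies both bounds in \eqref{tail}. From $z''+z'+z=\mathcal N$ and $\mathcal N'=\mathcal N-z+\sin z$ we get $z_\beta'''=\sin z_\beta$. Moreover,
\bel{z0}
z_\beta(0)=0,\qquad z_\beta'(0)=-\beta,\qquad|z_\beta''(0)-\beta|\le(0.55)^3/6<1/36 .
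\eeq

{\bf 2.} Now solve \eqref{y} with $y'(0)=-p$. Let $\mathcal U$ be the open set of those $p>0$ for which $y$ has a zero $\xi_1$ with $y'<0$ on $[0,\xi_1]$. The quantities $\xi_1$, $\beta\doteq-y'(\xi_1)$ and $\kappa\doteq y''(\xi_1)$ are continuous on $\mathcal U$.

On $[0,\xi_1]$ the function $y'''$ decreases from $1$ to $0$. Hence $\kappa\xi/\xi_1\le y''\le\xi$ and $\beta\le-y'\le p$. Integrating the identities
$$(\xi y'-y)'=\xi y'',\qquad(y'y''+\cos y)'=(y'')^2,\qquad y'''=\sin y,$$
we obtain
\bel{sh}
\beta\xi_1+\frac{\kappa\xi_1^2}3\le\frac\pi2\le\beta\xi_1+\frac{\xi_1^3}3,\qquad\beta\kappa+\frac{\kappa^2\xi_1}3\le1,\qquad\kappa\ge\frac1p .
\eeq

{\bf 3.} For $p=7/4$ we have $y'\le-5/4$ on $[0,1]$ and $y(1)\le\frac\pi2-\frac74+\frac16<0$. So $7/4\in\mathcal U$, with $\beta\ge5/4$. Let $]p_*,7/4]$ be the maximal interval of this form contained in $\mathcal U$. By \eqref{sh}, on this interval $\kappa\ge4/7$ and $\xi_1$ is bounded. Furthermore $\beta\to0$ as $p\to p_*$, since otherwise a passage to the limit would give $p_*\in\mathcal U$.

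Let $p^*>p_*$ be the first value where $\beta=8/9$. On $]p_*,p^*]$ we have $\xi_1>1$, by \eqref{sh}. For $p$ near $p_*$, \eqref{z0} gives $\kappa>z_\beta''(0)$. At $p^*$ we have $\kappa<31/36<z_\beta''(0)$, because $\frac89\cdot\frac{31}{36}+\frac13(\frac{31}{36})^2>1$. For some intermediate $p$ one thus has $\kappa=z_\beta''(0)$, so that $y(\xi_1+x)=z_\beta(x)$. Then $\beta\ge\frac47-\frac1{36}>\frac12$, and the first inequality in \eqref{sh} yields $\xi_1<2$. \fine

For $\xi\ge0$ we set $\Theta(-\xi)\doteq y(\xi)$ and $\Theta(\xi)\doteq\pi-y(\xi)$. This solves \eqref{tw}, and approaches its limits exponentially fast, with all derivatives. We write
$$c(\xi)\doteq\cos\Theta(\xi),\qquad\rho(\xi)\doteq(1+\max\{\xi,0\})^{-4}.$$
The function $c$ is not monotone. The next lemma provides two multipliers which compensate for its oscillations.

\begin{lemma}\label{l:fg}
There exist Lipschitz, piecewise smooth functions $f,g$ on $\R$ and $\delta_0>0$ such that
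\bel{fg}
|f'|\le C\rho,\qquad f\ge-C\rho,\qquad g'<0,\qquad\xi g'\le2g,
\eeq
and, for a.e.~$\xi$ and all $X,Y,Z\in\R$,
\bel{pos}
Z^2+\Big(fc-\frac{c'}2\Big)X^2-\frac{g'}2Y^2-|f'XZ|-|(f-g)YZ|\ge\delta_0\big(Z^2+(\rho+|f|)X^2+\rho Y^2\big).
\eeq
\end{lemma}

{\bf Proof. 1.} Let $\lambda_0\doteq1/(3\xi_1)\in\,]\frac16,\frac13[$ and $x\doteq|\xi|-\xi_1$. Define
$$\begin{array}{lll}
f=-\lambda_0\xi,&g=f+\frac12&\hbox{if }\xi\le\xi_1,\\[2mm]
f=-\frac13(1+x/4)^{-4},\qquad&g=\frac16(1+x/2)^{-3}\qquad&\hbox{if }\xi\ge\xi_1 .
\end{array}$$
Then \eqref{fg} holds, and $|g'|\ge\rho/C$. The function $Q\doteq fc-c'/2$ satisfies
$$4Q=4|f|\cos y-2y'\sin y,$$
where $y$ is evaluated at $|\xi|$.

If $|\xi|\le\xi_1$, then $4Q\ge4\lambda_0|\xi|\cos y+\sin y\ge\lambda_0$. Indeed, either $\sin y\ge1/2$, or else $\cos y>1/2$ and $|\xi|\ge\frac47\cdot\frac\pi3>\frac12$.

If $|\xi|\ge\xi_1$, then \eqref{tail} gives $\cos y\ge5/6$ and $y'\sin y\le e^{-x}/3\le|f|$. Hence $4Q\ge\frac43|f|$. It follows that $Q\ge(\rho+|f|)/C$ on $\R$, and that $4Q\ge\lambda_0$ for all $\xi\le\xi_1$.

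\medskip
{\bf 2.} We claim that
$$\frac{(f')^2}{4Q}+\frac{(f-g)^2}{2|g'|}\le\frac{11}{12}.$$
For $\xi<\xi_1$ the left hand side is at most $\lambda_0+1/(8\lambda_0)\le11/12$. For $\xi>\xi_1$ the first term is at most $1/4$, since $|f'|\le|f|\le1/3$. The second is at most $1/2$, since $(f-g)^2\le\frac14(1+x/2)^{-4}=|g'|$.

By Young's inequality, the left hand side of \eqref{pos} is therefore at least
$$\big(1-\sqrt{11/12}\big)\big(Z^2+QX^2+\tfrac12|g'|Y^2\big).$$
This proves the lemma. \fine

\begin{lemma}\label{l:inv}
The operator $\mathcal L\doteq\partial_\xi^3+c$ has a continuous linear right inverse $\mathcal L^{-1}$ on the Schwartz space $\S(\R)$.
\end{lemma}

{\bf Proof.} The operators $\partial^3\mp1$ are invertible from $\H^3$ to $\L^2$, and on $\S$. Let $\chi_++\chi_-=1$ be smooth, with $\chi_\pm=1$ near $\pm\infty$. Then $\sum_\pm\chi_\pm(\partial^3\mp1)^{-1}$ is a right inverse of $\mathcal L:\H^3\to\L^2$ modulo a compact operator. Hence the range is closed.

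If $v\in\H^3$ and $\mathcal Lv\in\S$, then all derivatives of $v$ lie in $\L^2$ and $(\partial^3\mp1)(\chi_\pm v)\in\S$. Thus $v\in\S$. In the same way, any $\psi\in\L^2$ orthogonal to the range solves $\psi'''=c\psi$ and lies in $\S$. Multiplying $c\psi-\psi'''=0$ by $\psi'+f\psi$ and integrating by parts, we get
$$0=\int\Big\{(\psi'')^2+\Big(fc-\frac{c'}2\Big)\psi^2-\frac{g'}2(\psi')^2+f'\psi\psi''+(f-g)\psi'\psi''\Big\}d\xi .$$
Here the two terms containing $g$ cancel each other. By \eqref{pos}, $\psi=0$. So $\mathcal L$ has a bounded right inverse $\L^2\to\H^3$. It maps $\S$ into $\S$, continuously by the closed graph theorem. \fine

A feedback depends only on the position of the tip, so we shall need the tip to slide along the wall. This will be achieved by a weak boundary layer at the base. We call a smooth function {\it negligible} if it and each of its derivatives are $\mathcal O(\tau^{-n})$ for every $n$, uniformly in $s$, as $\tau\to\infty$.

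\begin{lemma}\label{l:b}
There is a smooth function $b(\tau,s)$, for $\tau\ge1$, $s\ge0$, such that $b(\tau,0)=0$ and $b_{\tau ss}-\sin b$ is negligible. Moreover, $b$ is negligible on $\{s\ge s_0\}$ for each $s_0>0$, and
\bel{b}
|b|+\tau|b_\tau|+\frac{|b_s|}{\sqrt\tau}\le\frac C\tau,\qquad b_{\tau s}(\tau,0)\sim\frac{\tau^{-3/2}}{2\sqrt\pi},\qquad b_{\tau\tau s}(\tau,0)\sim-\frac{3\tau^{-5/2}}{4\sqrt\pi}.
\eeq
\end{lemma}

{\bf Proof. 1.} For an integer $j\ge1$, let $\mathcal B_j$ be the span of the functions $\tau^{-j}(\ln\tau)^lB(s\sqrt\tau)$, with $l=0,1,\ldots$ and $B\in\S$. We claim that $v_{\tau ss}-v=F$ has a solution $v\in\mathcal B_j$ for every $F\in\mathcal B_j$. By induction on the power of the logarithm, it suffices to solve
$$\big(\tfrac12\eta B'-jB\big)''-B=F_0$$
in $\S$. Its Fourier transform is $\frac12k^3\widehat B'+(j+\frac12)k^2\widehat B-\widehat B=\widehat F_0$, and a solution is
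$$\widehat B(k)=-k^{-2}\int_0^1e^{-(1-x)/k^2}x^{-j-1/2}\,\widehat F_0(k/\sqrt x)\,dx .$$
This decays rapidly, with all derivatives. To check smoothness at $k=0$, split the integral by a cutoff in $x$. The part away from $x=1$ is flat at $k=0$. The part near $x=1$ is seen to be smooth by the substitution $1-x=k^2x'$.

\medskip
{\bf 2.} We can also achieve $v(\tau,0)=0$. Consider the functions of Wright type
$$v^\lambda(\tau,s)\doteq\frac1{2\pi i}\int e^{z\tau-s/\sqrt z}z^{\lambda-1}dz=\tau^{-\lambda}\sum_{n\ge0}\frac{(-s\sqrt\tau)^n}{n!\,\Gamma(1-\lambda+n/2)}.$$
The contour runs from $\infty\cdot e^{-3\pi i/4}$ to $\infty\cdot e^{3\pi i/4}$, passing to the right of the origin. These functions solve $v_{\tau ss}=v$. Moving the contour onto the two rays, we see that they decay rapidly as $s\sqrt\tau\to+\infty$, with all derivatives. Hence $\partial_\lambda^{l+1}v^\lambda|_{\lambda=j}\in\mathcal B_j$.

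Since $1/\Gamma(1-\lambda)$ has a simple zero at $\lambda=j$, the value of this derivative at $s=0$ is $\tau^{-j}$ times a polynomial in $\ln\tau$ of degree exactly $l$. A linear combination of these solutions therefore cancels $v(\tau,0)$.

\medskip
{\bf 3.} Take $b_1\doteq v^1$, so that $b_1(\tau,0)=0$ and $\partial_sb_1(\tau,0)=-(\pi\tau)^{-1/2}$. Since $\mathcal B_i\mathcal B_j\subseteq\mathcal B_{i+j}$, the previous steps yield a formal solution $b_1+b_3+b_5+\cdots$ of $b_{\tau ss}-b=\sin b-b$, with $b_j\in\mathcal B_j$ and $b_j(\tau,0)=0$. We sum it as in Borel's lemma, multiplying each $b_j$, $j\ge3$, by a cutoff supported where $\tau$ is sufficiently large. The sum has all the stated properties. \fine

\subsection{Approximate solutions.}

Fix $T>D$. By a {\bf zigzag} we mean a continuous, piecewise affine function $\zeta$ on $[0,T]$, with slopes $\pm1$ and finitely many corners $s_1<\cdots<s_N$, such that
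$$\zeta(0)=0,\qquad\zeta'(0)=-1,\qquad\zeta(s)<D=\zeta(T)\quad\hbox{for }s<T.$$
Let $3\ell$ be the least distance between the points $0,s_1,\ldots,s_N,T$. We work on $I\doteq[0,T+\ell]$, extending $\zeta$ with slope $1$. Set $\theta^*\doteq\arccos\zeta'\in\{0,\pi\}$, and
$$\Delta(s)\doteq-\zeta'(s)\,\min\{\ell,|s-s_1|,\ldots,|s-s_N|\}.$$
The width of the hairpins will be any smooth nonincreasing function $r(\tau)$ such that, for some $a<1/2$ and all $n$,
\bel{r}
|(\tau\partial_\tau)^nr|\le C_nr,\qquad r\ge\tau^{-a}/C,\qquad d(\tau)\doteq\int_\tau^\infty r^3d\tau'<\infty .
\eeq
Notice that $r=\mathcal O(\tau^{-1/3})$. We define
$$\xi\doteq\frac{\Delta(s)-d(\tau)}{r(\tau)},\qquad\mu\doteq-\frac{\dot r}{r^3}\ge0,\qquad\ve\doteq\tau^{2a-1},$$
so that $\xi_\tau=r^2(1+\mu\xi)$.

\begin{lemma}\label{l:app}
For $\tau$ large there is a smooth function $\bar\theta(\tau,s)$, $s\in I$, equal to $\pi$ at $s=0$ and to $0$ for $s\ge T-2\ell$, such that $R\doteq\bar\theta_{\tau ss}+\sin\bar\theta$ is negligible and
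\bel{cc}
|\cos\bar\theta-c(\xi)|+|r^{-2}\partial_\tau\cos\bar\theta-c'(\xi)|\le C\big(\ve\rho(\xi)+\tau^{-2}\big).
\eeq
Define $\bar L(\tau)$ near $T$ by $\int_0^{\bar L}\cos\bar\theta\,ds=D$. As $\tau\to\infty$, one has $\bar\theta\to\theta^*$ in $\L^1(I)$ and
\bel{as}
\bar L\to T,\qquad\frac{d\bar L}{d\tau}\sim2Nr^3,\qquad\int_I\bar\theta_s^2\,ds\sim\frac Nr\int_\R(\Theta')^2d\xi .
\eeq
\end{lemma}

{\bf Proof. 1.} Near a corner, $\Delta$ is affine with slope $\pm1$. There, for $\theta=U(\tau,\xi)$,
$$\theta_{\tau ss}+\sin\theta=\mathcal E[U]\doteq U_{\xi\xi\xi}+\sin U+(\mu\xi U_\xi+r^{-2}U_\tau)_{\xi\xi}.$$
Let $\S_j$ be the class of smooth functions $U$ such that $\ve^{-j}(\tau\partial_\tau)^nU(\tau,\cdot)$ stays bounded in $\S$, for each $n$. By \eqref{r}, the last term of $\mathcal E$ maps $\S_j$ into $\S_{j+1}$, and $\mathcal E[\Theta]\in\S_1$.

Suppose that $U-\Theta\in\S_1$ and $\mathcal E[U]\in\S_j$, with $j\ge1$. Then $U_j\doteq-\mathcal L^{-1}\mathcal E[U]\in\S_j$, and $\mathcal E[U+U_j]\in\S_{j+1}$. By induction and Borel summation we obtain $U\in\Theta+\S_1$ with $\mathcal E[U]\in\S_j$ for every $j$.

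\medskip
{\bf 2.} Let $\chi\in C^\infty_c(]-\ell,\ell[)$ be equal to $1$ near the origin, and set
$$\bar\theta\doteq\theta^*+\chi(\Delta(s))\big(U(\tau,\xi)-\theta^*\big)+\chi(s)\,b(\tau,s).$$
Where $\chi(\Delta)\ne1$ we have $|\xi|\ge\tau^{1/3}/C$. The cutoffs therefore produce only negligible errors. The bound \eqref{cc} follows from $U-\Theta\in\S_1$ and \eqref{b}, because $b$ enters $\cos(\pi+b)$ quadratically. Finally, $d\bar L/d\tau=\int_I\bar\theta_\tau\sin\bar\theta\,ds$. Using $\xi$ as a variable near each corner, together with $\int\Theta'\sin\Theta\,d\xi=2$ and \eqref{b}, we obtain \eqref{as}. \fine

\subsection{The linearized problem.}

Let $V\doteq\{\psi\in\H^1(I);~\psi(0)=0\}$, with inner product $(\phi,\psi)\doteq\int_I\phi_s\psi_s\,ds$ and norm $\|\cdot\|$. Define the bounded operator $\G:\L^1(I)\to V$ by $(\G v)_s=\int_s^{T+\ell}v$, so that $(\G v,\psi)=\int_Iv\psi\,ds$. The linearization of \eqref{sys} involves the operators
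$$A(\tau)\phi\doteq\G\big(\one_{[0,\bar L]}\,\phi\cos\bar\theta\big),$$
which are symmetric and uniformly bounded on $V$.

Choose a smooth function $m(\tau)\to\infty$ with $m(1)=2$ and $0\le\tau\dot m\le1$, growing so slowly that $\tau^{m(\tau)+2}\|\G R\|\to0$. Set $\nu\doteq m/\tau$ and $w\doteq\exp\int_1^\tau\nu\le\tau^{m(\tau)}$. Then $w$ grows faster than any power, and
\bel{w}
\tau^2w\,\|\G R\|\to0,\qquad-\dot\nu\ge\tau^{-2},\qquad\nu=o(r^2).
\eeq

\begin{lemma}\label{l:lin}
For $\tau_1$ large there is a linear operator $\mathcal T$, defined on the measurable functions $v:[\tau_1,\infty[\,\to V$ with $\tau^2w\|v\|$ bounded, such that $\phi=\mathcal Tv$ is locally absolutely continuous and
\bel{T}
\phi_\tau-A\phi=v,\qquad\sup_{\tau\ge\tau_1}\frac w\tau\|\phi\|\le C\sup_{\tau\ge\tau_1}\tau^2w\|v\| .
\eeq
\end{lemma}

No initial condition is imposed here: the value $\phi(\tau_1)$ is selected by $\mathcal T$.

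\medskip
{\bf Proof. 1.} Let $\psi\in C^1_c(]\tau_1,\infty[\,;V)$ and $\mathcal P\psi\doteq\psi_\tau+\nu\psi+A\psi$. Set $F\doteq r^2f(\xi)$ and $G\doteq r^2g(\xi)$. By \eqref{fg},
\bel{FG}
|F|\le Cr,\qquad|F_s|\le r|f'|\,\one_{[0,\bar L]},\qquad G_\tau=r^4\big(g'+\mu(\xi g'-2g)\big)\le r^4g'.
\eeq
We integrate by parts in $\tau$, and subtract $\iint(G\psi_s\psi_{\tau s}+\frac12G_\tau\psi_s^2)=0$. This yields
\bel{id}
\begin{aligned}
\int(\mathcal P\psi,\psi_\tau+F\psi)\,d\tau
&=\iint\Big\{\psi_{\tau s}^2+\one_{[0,\bar L]}\Big(F\cos\bar\theta-\frac12\partial_\tau\cos\bar\theta\Big)\psi^2-\frac{G_\tau}2\psi_s^2\\
&\hspace{22mm}+F_s\psi\psi_{\tau s}+(F-G)\psi_s\psi_{\tau s}-\frac{\dot\nu}2\psi_s^2\Big\}\,ds\,d\tau\\
&\quad+\iint\nu\,(F\psi_s^2+F_s\psi\psi_s)\,ds\,d\tau-\frac12\int\frac{d\bar L}{d\tau}\,\psi^2(\tau,\bar L)\,d\tau .
\end{aligned}
\eeq

{\bf 2.} Put $X\doteq r\psi\one_{[0,\bar L]}$, $Y\doteq r^2\psi_s$, $Z\doteq\psi_{\tau s}$, and
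$$\mathcal D(\tau)\doteq\int_I\big(Z^2+(\rho+|f|)X^2+\rho Y^2\big)ds+\tau^{-2}\|\psi\|^2 .$$
In the braces in \eqref{id}, replace $\cos\bar\theta$ by $c$ and $\partial_\tau\cos\bar\theta$ by $r^2c'$. By \eqref{pos}, \eqref{w} and \eqref{FG}, the integral over $I$ of the resulting expression is at least $\min\{\delta_0,\frac12\}\,\mathcal D$. Three terms remain to be estimated.

By \eqref{cc}, the error due to the replacement is at most
$$C\int_I(1+|f|)(\ve\rho+\tau^{-2})X^2ds\le C(\ve+r)\,\mathcal D,$$
where we used $r^2(1+|f|)\le Cr$. Next, by \eqref{fg},
$$\int_I\nu(F\psi_s^2+F_s\psi\psi_s)\,ds\ge-\frac{C\nu}{r^2}\int_I\rho(X^2+Y^2)\,ds\ge-\frac{C\nu}{r^2}\,\mathcal D .$$
Finally, on $I'\doteq[\bar L-r^{3/2},\bar L]$ we have $\rho=1$ and $f\ge\ell/(6r)$. By \eqref{as} and the trace inequality on $I'$,
$$\frac{d\bar L}{d\tau}\psi^2(\tau,\bar L)\le Cr^3\int_{I'}\big(r^{-3/2}\psi^2+r^{3/2}\psi_s^2\big)ds\le Cr^{1/2}\,\mathcal D .$$
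All three coefficients tend to zero. For $\tau_1$ large we conclude that
$$\int\big(\|\psi_\tau\|^2+\tau^{-2}\|\psi\|^2\big)d\tau\le C\int\|\mathcal P\psi\|\big(\|\psi_\tau\|+\|\psi\|\big)d\tau .$$
In the space $\mathcal H\doteq\L^2([\tau_1,\infty[\,;V)$, Cauchy's inequality now gives
\bel{car}
\|\psi/\tau\|_{\mathcal H}\le C\|\tau\mathcal P\psi\|_{\mathcal H}.
\eeq

{\bf 3.} Call $M_v$ the supremum on the right of \eqref{T}. Then $\|\tau wv\|_{\mathcal H}\le M_v$. By \eqref{car}, the functional
$$\tau\mathcal P\psi\mapsto-\int(wv,\psi)\,d\tau$$
is well defined, with norm at most $CM_v$. It is represented by a unique $\varphi$ in the closure of the range of $\tau\mathcal P$ in $\mathcal H$, and $\varphi$ depends linearly on $v$.

Set $\phi\doteq\tau\varphi/w$. Since $A$ is symmetric and $\dot w=\nu w$, we have $\phi_\tau-A\phi=v$ in the sense of distributions. Moreover $\varphi_\tau=(A+\nu-1/\tau)\varphi+wv/\tau$, so that $\|\varphi_\tau\|_{\mathcal H}\le CM_v$. Hence $\sup\|\varphi\|^2\le2\|\varphi\|_{\mathcal H}\|\varphi_\tau\|_{\mathcal H}\le CM_v^2$, proving \eqref{T}. \fine

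\subsection{A blow-up result.}

\begin{theorem}\label{t:main}
Let $\Omega=\{x_1>D\}$ and $h\equiv0$. Let $T>D$, a zigzag $\zeta$ on $[0,T]$, an exponent $q>1$, an integer $n\ge1$ and $\delta>0$ be given. Then there exist $t_0\in\,]D,T[\,$, a $C^\infty$ planar initial curve of length $t_0$, and a feedback $\bfu\in C^\infty(\R^3;\R^3)$ with $\|\bfu\|_{C^n}\le\delta$, such that the following holds.
\begin{itemize}
\item[(i)] The Cauchy problem has a solution on $[t_0,T[\,$. It is $C^\infty$, planar, and touches the wall only at the tip. Any other solution coincides with it, as long as both are defined.
\item[(ii)] $\max_{s\le t}|\gamma(t,s)-\zeta(s)\bfe_1|\to0$ as $t\to T-$.
\item[(iii)] $(T-t)^qK(t)$ has a finite positive limit as $t\to T-$.
\end{itemize}
Given any locally bounded function $\Phi$ on $[0,T[\,$, in place of (iii) one can achieve
\begin{itemize}
\item[(iii$'$)] $K(t)\to\infty$, and $K(t)\ge\Phi(t)$ for all $t\in[t_0,T[\,$.
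\end{itemize}
In either case the solution cannot be prolonged to time $T$, and no breakdown configuration is reached.
\end{theorem}

{\bf Proof. 1.} Fix $r$ as in \eqref{r}. We seek $\theta=\bar\theta+\phi$ with $\phi(\tau)\in V$. For $\tau$ large and $\|\phi\|$ small, $\cos\theta\ge1/2$ on $[T-\ell,T+\ell]$. The equation $\int_0^L\cos\theta\,ds=D$ then has a unique root $L$ in this interval. It is a $C^1$ function of $(\tau,\phi)$, uniformly Lipschitz in $\phi$, and equals $\bar L$ when $\phi=0$.

Since $\bar\theta_\tau=\G(\sin\bar\theta-R)$, the system \eqref{sys} follows from
\bel{phi}
\phi_\tau=\G(\one_{[0,L]}E),\qquad E\doteq\sin(\bar\theta+\phi)-\sin\bar\theta+R .
\eeq
Equivalently, $\phi_\tau-A\phi=\G R+\mathcal Q(\phi)$, where
$$\mathcal Q(\phi)\doteq\G\Big(\one_{[0,\bar L]}\big(\sin(\bar\theta+\phi)-\sin\bar\theta-\phi\cos\bar\theta\big)+(\one_{[0,L]}-\one_{[0,\bar L]})\sin\phi\Big).$$
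As $\G$ is bounded on $\L^1$ and $V\subset\L^\infty$, we have
$$\mathcal Q(0)=0,\qquad\|\mathcal Q(\phi)-\mathcal Q(\widetilde\phi)\|\le C\big(\|\phi\|+\|\widetilde\phi\|\big)\|\phi-\widetilde\phi\| .$$

{\bf 2.} On the set of continuous functions $\phi:[\tau_1,\infty[\,\to V$ with $\sup\tau^{-1}w\|\phi\|\le1$, consider the map
$$\phi\mapsto\mathcal T\big(\one_{\{\tau\ge\tau_0\}}(\G R+\mathcal Q(\phi))\big).$$
By \eqref{T}, its Lipschitz constant is at most $C\sup_{\tau\ge\tau_0}\tau^4/w$. The image of $0$ has norm at most $C\sup_{\tau\ge\tau_0}\tau^2w\|\G R\|$. Both quantities tend to zero as $\tau_0\to\infty$. For $\tau_0$ large we thus have a fixed point.

It is a $C^1$ solution of \eqref{phi} for $\tau\ge\tau_0$, and $\|\phi\|+\|\phi_\tau\|$ decays faster than any power. By the first identity in \eqref{Ld} and by \eqref{as},
\bel{La}
\dot L\sim2Nr^3,\qquad T-L\sim2Nd .
\eeq
Increasing $\tau_0$, we can assume that $L>D$ and $\dot L>0$.

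\medskip
{\bf 3.} We claim that $\phi$ is smooth and negligible on the domain $\{\tau\ge\tau_0,~0\le s\le L(\tau)\}$. Since $L$ increases and $\phi\to0$, on this domain \eqref{phi} gives
$$\phi_{ss}(\tau,s)=\int_\tau^\infty E(\tau',s)\,d\tau',\qquad\phi_\tau(\tau,s)=\int_0^{L(\tau)}\min\{s,\sigma\}\,E(\tau,\sigma)\,d\sigma .$$
Each derivative of $\bar\theta$ grows at most polynomially. By induction, the first identity shows that all $\partial_s^k\phi$ are continuous and decay faster than any power.

Suppose that the same holds for $\partial_\tau^i\partial_s^k\phi$, for $i\le j$ and all $k$, and that $L\in C^j$ with polynomially bounded derivatives. The second identity then gives the property for $i=j+1$, and \eqref{Ld} gives $L\in C^{j+1}$ with polynomial bounds. This proves the claim.

\medskip
{\bf 4.} Since $\theta\to\theta^*$ in $\L^1$, the curves converge uniformly to $\zeta\bfe_1$. This proves (ii). For $\tau_0$ large they stay away from the wall when $s\le T-2\ell$, while $\cos\theta\ge1/2$ for $s\ge T-2\ell$. By Lemma~\ref{l:pl} they form a smooth solution on $[L(\tau_0),T[\,$, with the negligible control $\phi_s(\tau,L(\tau))\bfe_3$.

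To write this control as a feedback, observe that the tip is at $(D,P_2,0)$, where
$$P_2(\tau)=\int_0^L\sin\theta\,ds=\theta_{\tau s}(\tau,0)=b_{\tau s}(\tau,0)+\phi_{\tau s}(\tau,0).$$
By \eqref{b}, $P_2$ eventually decreases to $0$, with $dP_2/d\tau\sim-\frac3{4\sqrt\pi}\tau^{-5/2}$. Define
$$u(P_2(\tau))\doteq\phi_s(\tau,L(\tau)),\qquad u(x)\doteq0\quad\hbox{for }x\le0 .$$
The operator $(dP_2/d\tau)^{-1}\partial_\tau$ preserves negligible functions. Hence $u$ is $C^\infty$ near the origin, and all its derivatives vanish there. With $\chi$ as in Lemma~\ref{l:app}, set
$$\bfu(x)\doteq\chi(x_2/\eta)\,u(x_2)\,\bfe_3 .$$
For $\eta>0$ small, $\|\bfu\|_{C^n}\le\delta$. We restrict the solution to later times, so that $\chi(P_2/\eta)=1$ for $\tau\ge\tau_0$, and take $t_0\doteq L(\tau_0)$.

\medskip
{\bf 5.} To prove uniqueness, let $\widetilde\gamma$ be any solution, possibly not planar, which agrees with $\gamma$ up to a time $t_1<T$. By continuity, for a short time afterwards it stays off the wall for $s\le T-2\ell$, and $\langle\widetilde\bfk,\bfe_1\rangle>0$ for $s\ge T-2\ell$. So only its tip can touch the wall.

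Whenever the tip is off the wall we have $\widetilde\omega=0$, and its distance from the wall decreases. Since this distance vanishes at $t_1$, it remains zero. Thus both solutions satisfy \eqref{kt} with $\omega$ given by \eqref{ome}. As ${\bf m}\not\equiv0$ at $t_1$, the right hand side of \eqref{kt} is locally Lipschitz w.r.t.~$\bfk(t,\cdot)$ in the uniform norm. By Gronwall's lemma the solutions agree beyond $t_1$. This completes the proof of (i).

\medskip
{\bf 6.} By \eqref{as}, \eqref{La} and Step 3,
$$K(t)\sim\frac N{r(\tau)}\int_\R(\Theta')^2d\xi,\qquad T-t\sim2Nd(\tau).$$
To obtain (iii), take $r=\tau^{-a}$ with $a=q/(3q-1)\in\,]\frac13,\frac12[\,$. Then $d$ is a constant multiple of $r^{1/q}$.

For (iii$'$), choose an increasing sequence $\sigma_j\to\infty$ such that $\Phi(t)\le\sigma_j^{1/4}$ whenever $T-t\ge2^{-j-1}$. Then choose $a_j\in\,]0,1/4]$ so that $\sigma_{j+1}^{-a_j}\ge1/2$, and set
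$$d(\tau)\doteq\sum_{j\ge1}2^{-j}\tau^{-a_j},\qquad r\doteq(-\dot d\,)^{1/3}.$$
We have $|(\tau\partial_\tau)^kr^3|\le2^kr^3$, and \eqref{r} holds with $a=5/12$. For $j$ large and $\tau\in[\sigma_j,\sigma_{j+1}]$ one has $T-t\ge d\ge2^{-j-1}$. Hence $K\ge\tau^{1/3}/C\ge\sigma_j^{1/4}\ge\Phi(t)$. Increasing $t_0$ gives (iii$'$).

The limit $\zeta\bfe_1$ has a corner, so it is not in $\H^2$. By Section~\ref{s:2}, no curve of length greater than $D$ satisfies {\bf (B)}. This proves the last assertion. \fine

\section{Concluding remarks}\label{s:5}

The simplest instance of Theorem~\ref{t:main} is $D=2$, $T=4$, $\zeta(s)=|s-1|-1$. A single fold then forms at the point $-\bfe_1$, at distance $3$ from the obstacle. This contradicts the continuation statement in \cite[Theorem~4.2]{ABC}, but not the local existence statement. The estimates in that proof are uniform only in an $\H^2$ neighborhood of a given curve, so successive existence times can have a finite sum.

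By Theorem~\ref{t:nec}, every uniform limit point of a singular solution has the form $\zeta\bfe_1$, where $\zeta$ is $1$-Lipschitz, $\zeta(0)=0$ and $\zeta\le D=\zeta(T)$. Zigzags are dense among these functions. Indeed, one can first take a convex combination with $Ds/T$, and then replace it by a V-shaped function on each interval of a fine partition. Hence no smaller closed set of curves contains all the singular limits.

The construction requires zero soil hardness along the root, and the feedback depends on the solution. The model allows the root to cross itself, and we have not tried to avoid this. We do not know whether blow-up can occur with $\bfu\equiv0$, or in a soil of positive constant hardness, or with the exact rate $(T-t)^{-1}$.

\end{document}
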